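\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\real{{\mathbb R}}
\def\integer{{\mathbb Z}}
\def\cE{{\mathcal E}}
\def\cB{{\mathcal B}}
\newcommand{\drm}{\mathrm d}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{Extreme Values in Multi-Class Closed Networks and Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study closed product-form networks with $n$ fixed-rate single-server queues, an infinite-server node and $R$ customer classes, allowing arbitrary routing, service demands and populations. We prove a finite bound that compares the set of long queues with its counterpart for independent geometric queues having the same utilizations. If the largest utilization is bounded away from zero and is shared by $n_1\to\infty$ queues, the two maxima have asymptotically the same distribution whenever $R=o(n_1/\ln^2 n_1)$. With no assumption on the utilizations, the largest virtual delay, after each delay is divided by its mean, obeys the Gumbel law if $R=o(n/\ln^2 n)$ and is asymptotic to $\ln n$ if $R=o(n/\ln n)$. In none of these conditions can $o$ be replaced by $O$. The two laws for delays also hold for the coordinates of a uniform point of any polytope $\{x\in\real^n: x\geq0,\ Ax=b\}$ with $R$ constraints and a strictly positive point. The proofs rest on a transport inequality for parallel sections of a polyhedron and never estimate a normalization constant.
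\end{abstract}

\keywords{Closed network, multi-class product form, extreme values, random point of a polytope, log-concavity}

\maketitle

\section{Introduction}

Closed queueing networks describe systems in which fixed populations circulate among shared resources: jobs in a computer system, packets under window flow control, vehicles in a fleet, or monomers that assemble into filaments~\cite{BCMP,ADW13,MLH17}. Buffer sizes, worst delays and the lengths of filament bundles are governed by the largest queue. In an open product-form network the queues are independent, so the law of the maximum is immediate. In a closed network every population imposes a conservation law, and the queues are dependent.

Jelenkovi\'c and Mom\v cilovi\'c~\cite{JM25} examined this dependence for a single class of customers in a hub-and-spoke network. They showed that, in two regimes with a growing number of identical queues, the maximum has the same leading term as the maximum of independent geometric variables. In a third regime the scaled queues become uniform on a simplex, and the Gumbel law arises as an iterated limit. Their results suggest a general principle, namely that the extremes of a closed network are those of an open one. They also raise the question of how many conservation laws this principle can withstand.

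Earlier methods do not answer that question. With one class, the queues are independent variables conditioned on one sum. Local limit theorems then give the marginals~\cite{MY96,FL96} and, for exchangeable allocations, the maximum~\cite{Jan12}. With several classes, open approximations are classical~\cite{Whi84}, and they have been justified for the non-bottleneck queues of a fixed network with growing populations~\cite{Pit79,ADW13}. When the number of classes grows, the conditioning takes place in a growing dimension. Local limit theorems in that setting require structural assumptions on the constraints~\cite{BH10}.

In this paper, we answer the question for networks of fixed-rate single-server queues and infinite-server nodes, with no assumption on their structure. Let $n$ be the number of queues and $R$ the number of classes. Theorem~\ref{thm:queue} bounds the total variation distance between the set of queues that reach given thresholds and the same set for independent geometric queues with the true utilizations. For equally loaded queues with utilization bounded away from zero, the bound has order $R\ln^2n/n$ on the scale of the maximum. Theorem~\ref{thm:delay} shows that the largest normalized delay obeys the Gumbel law in every network with $R=o(n/\ln^2n)$, and that it is asymptotic to $\ln n$ in every network with $R=o(n/\ln n)$. Both thresholds are sharp, and so is the order $R\ln^2n/n$. Theorem~\ref{thm:explicit} replaces the utilizations by the solution of $R$ explicit equations, which generalize the quadratic equation of~\cite{JM25}. This costs a factor exponential in $R$, and we show that such a factor is unavoidable.

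The role played by the simplex in~\cite{JM25} is taken here by a polyhedron with $R$ equality constraints, and our results for polyhedra are of separate interest. The Gumbel law is known for the simplex; see, e.g.,~\cite{BKP22}. Exponential marginals and central limit theorems under several linear constraints are studied in~\cite{GV25}. For uniform $N\times N$ doubly stochastic matrices, Chatterjee, Diaconis and Sly~\cite{CDS10} bounded the largest entry by $(2+o(1))\ln N/N$, using an asymptotic volume formula. Proposition~\ref{pr:gumbel} gives the Gumbel law for the mean-normalized coordinates under any $o(n/\ln^2n)$ constraints, whether or not the volume is known. To our knowledge, no extreme-value theorem of this generality was available for networks or for polytopes.

The main tool is a pair of maps that raise and lower one coordinate while preserving the constraints. It draws on several known ideas. Ball, Barthe and Naor~\cite{BBN03} used transport to control the second derivative of the logarithm of a marginal. Pairing a deformation with its reverse is familiar from Mermin--Wagner arguments~\cite{Ric07}. Measuring a displacement relative to the current coordinates goes back to Dikin~\cite{Dik67}. Our observation is that the cost of moving a coordinate is controlled by a leverage score, and that these scores sum to $R$ at every point of the polyhedron.

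Section~\ref{sec:model} introduces the model and its polyhedral representation, and Section~\ref{sec:poly} states the results on polyhedra. The main theorems are in Section~\ref{sec:main}, and explicit parameters are treated in Section~\ref{sec:explicit}. Section~\ref{sec:cr} discusses the scope of the results. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Model \& Approach}
\label{sec:model}

The network has single-server queues $1,\ldots,n$, each working at a fixed rate, and an infinite-server node $0$. Class $r\in\{1,\ldots,R\}$ has $m_r\geq1$ customers. Its demand (visit ratio times mean service time) is $\theta_{ir}\geq0$ at queue $i$ and $\kappa_r\geq0$ at node $0$. Every class visits some node and every queue is visited by some class. Several infinite-server nodes can be merged into one, and $\kappa=0$ is allowed. We assume the BCMP product form~\cite{BCMP}: the stationary probability that node $i$ holds $l_{ir}$ customers of class $r$, for all $i$ and $r$, is proportional to
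\[
\prod_{r=1}^R\frac{\kappa_r^{l_{0r}}}{l_{0r}!}\ \prod_{i=1}^n \Big(l_i!\prod_{r=1}^R\frac{\theta_{ir}^{l_{ir}}}{l_{ir}!}\Big),\qquad l_i=\sum_r l_{ir},\qquad \sum_{i=0}^n l_{ir}=m_r .
\]
Let $L=(L_1,\ldots,L_n)$ be the vector of stationary queue lengths and let $\rho_i=\Pr[L_i\geq1]\in(0,1]$ be the utilization of queue $i$. By the multinomial theorem,
\begin{equation}
\Pr[L=l]=\frac{\partial^lF(0)}{Z},\qquad F(x):=\prod_{r=1}^R\Big(\kappa_r+\sum_{i=1}^n\theta_{ir}x_i\Big)^{m_r}, \label{eq:prod}
\end{equation}
where $Z$ is a normalization constant. The homogeneous network of~\cite{JM25} is the case $R=1$, $\theta_{i1}=1$.

Given $L$, let $D_1,\ldots,D_n$ be independent, with $D_i$ a sum of $L_i+1$ independent unit exponentials. We call $D_i$ the (virtual) \emph{delay} at queue $i$. At a first-come first-served exponential queue, it is the sojourn time of an additional customer, in units of the mean service time. By~\eqref{eq:prod} and Taylor's formula, $D$ has density $Z^{-1}F(x)e^{-|x|}$ on $\real_0^n:=[0,\infty)^n$, where $|x|=\sum_i|x_i|$. This is the integrand in the representation of $Z$ due to McKenna and Mitra~\cite{MMi82}. Every polynomial $H$ satisfies $\int_{\real_0^n}H(x)e^{-|x|}\drm x=\sum_l\partial^lH(0)$. Hence, for $y\in\real_0^n$,
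\begin{equation}
g(y):=e^{|y|}\,\Pr[D\geq y]=\frac1Z\int_{\real_0^n}F(x+y)e^{-|x|}\,\drm x=\sum_{s\in\integer_0^n}\Pr[L\geq s]\,\frac{y^s}{s!}. \label{eq:g}
\end{equation}

Each factor of $F$ is proportional to the volume of a simplex. Introduce variables $z_{rj}$, $0\leq j\leq m_r$, and consider the polyhedron
\begin{equation}
\Big\{(x,z)\geq0:\ \sum_{j=0}^{m_r}z_{rj}-\sum_{i=1}^n\theta_{ir}x_i=\kappa_r,\quad r=1,\ldots,R\Big\}. \label{eq:lift}
\end{equation}
Under the density proportional to $e^{-|x|}$ on this polyhedron, the vector $x$ has the law of $D$. Thus the delays are coordinates of a random point subject to exactly $R$ linear constraints. We first determine the extremes of such points, and then use~\eqref{eq:g} to return to the queue lengths.

We use multi-index notation and read inequalities between vectors coordinatewise. The unit vectors are $e_i$, the Euclidean norm is $\|x\|$, and $x_\vee=\max_i|x_i|$. We write $a\ll b$ for $a/b\to0$. The letters $C$ and $c$ denote positive absolute constants whose values may change. For $p\in[0,1]^n$, let $\cB(p)$ be the random set that contains each $i$ independently with probability $p_i$, and let $p_J=\prod_{i\in J}p_i$. The total variation distance between the laws of two random sets is $\dtv$. We use repeatedly Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{Pre73}.

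\section{Preliminary Results: Polyhedra}
\label{sec:poly}

Let $A$ be an $R\times d$ matrix of rank $R$, $1\leq R<d$, with columns $a_1,\ldots,a_d$. Suppose that $P=\{x\in\real_0^d: Ax=b\}$ contains a strictly positive point. We call $X$ \emph{$R$-polyhedral} if its density with respect to Lebesgue measure on such a set $P$ is proportional to $e^{-w\cdot x}$ for some $w\in\real^d$. Uniform points of polytopes correspond to $w=0$. Put $\mu_i=\E X_i$ and define the leverage scores
\[
\ell_i(x):=x_i^2\,a_i^\top\Big(\sum_{j=1}^dx_j^2a_ja_j^\top\Big)^{-1}a_i,\qquad \tau_i:=\E\,\ell_i(X).
\]
The numbers $\ell_i(x)$ are the diagonal entries of an orthogonal projection of rank $R$, so
\begin{equation}
0\leq\tau_i\leq1,\qquad \sum_{i=1}^d\tau_i=R. \label{eq:sumtau}
\end{equation}

Let $\sigma$ be the measure with density proportional to $e^{-w\cdot x}$ on the whole affine space $\{Ax=b\}$, normalized by $\sigma(P)=1$. For $y\in\real^d$, set $G(y)=\sigma\{x: x\geq y\}$. Then $G(y)=\Pr[X\geq y]$ when $y\geq0$. The function $G$ is nonincreasing and log-concave. It is positive near the origin and $G(0)=1$, so it is finite everywhere. Fix a supergradient $-h$ of $\ln G$ at the origin. Then $h\geq0$ and
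\begin{equation}
G(y)=e^{-h\cdot y-\Delta(y)}, \label{eq:Delta}
\end{equation}
where $\Delta:\real^d\to[0,\infty]$ is convex and $\Delta(0)=0$. The function $\Delta$ measures how far $X$ is from a vector of independent exponentials with rates $h_i$. The first lemma provides the maps that control it.

\begin{lemma}[Transport] \label{lemma:transport}
Suppose that $a_i$ lies in the span of the other columns, and let $t>0$ and $0<\eta\leq1/4$. For strictly positive $x\in P$, define
\[
Q(x):=\min\Big\{\sum_{j\neq i}\gamma_j^2:\ \sum_{j\neq i}\gamma_jx_ja_j=-ta_i,\ \ \gamma_\vee\leq\eta/2\Big\},
\]
with $\min\emptyset=\infty$. There exist a relatively open set $\Omega$ of strictly positive points of $P$ that contains $\{Q<\infty\}$, and smooth injective maps $\Phi_\pm:\Omega\to\{Ax=b\}$, with the following properties. The map $\Phi_\pm$ adds $\pm t$ to $x_i$ and multiplies every other coordinate by a factor in $(1-\eta,1+\eta)$. The Jacobians $J_\pm$ of these maps with respect to $\sigma$ satisfy
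\[
J_+J_-\geq e^{-8Q}.
\]
\end{lemma}

\begin{proof} See Section~\ref{sec:prelimproof}. \end{proof}

The lemma leads to a tail estimate with a small relative error, even for very rare events.

\begin{proposition} \label{pr:tail}
Let $X$ be $R$-polyhedral. For every $i$ and $t\geq0$,
\begin{gather}
1-C\tau_i\leq h_i\mu_i\leq1, \label{eq:hmu}\\
1-e^{-\Delta(te_i)-\Delta(-te_i)}\leq C\tau_i(1+h_it)^2. \label{eq:second}
\end{gather}
If $y\geq0$ vanishes outside a set $J$ of $k\geq1$ indices, then
\begin{equation}
0\leq1-e^{h\cdot y}\,\Pr[X\geq y]\leq Ck^2\max_{i\in J}\tau_i(1+h_iy_i)^2. \label{eq:joint}
\end{equation}
\end{proposition}

\begin{proof} See Section~\ref{sec:prelimproof}. \end{proof}

Some coordinates may have large leverage, and~\eqref{eq:joint} then gives no lower bound. The next lemma needs accurate joint probabilities only for the other coordinates.

\begin{lemma} \label{lemma:sets}
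Let $\cE$ be a random subset of $\{1,\ldots,n\}$, and let $p\in[0,1]^n$, $\epsilon\in\real_0^n$ and $K\geq2$. Suppose that $\Pr[i\in\cE]\leq Kp_i$ for every $i$. Suppose also that
\[
\big|\Pr[J\subseteq\cE]-p_J\big|\leq\delta_Jp_J,\qquad \delta_J:=K^{|J|}\max_{i\in J}\epsilon_i,
\]
for every nonempty $J$ with $\delta_J\leq1$. Then
\[
\dtv(\cE,\cB(p))\leq3K^2e^{2K|p|}\sum_{i=1}^np_i\epsilon_i .
\]
\end{lemma}

\begin{proof} See Section~\ref{sec:prelimproof}. \end{proof}

The last two results of this section concern any $n\leq d$ coordinates of $X$, which we label $1,\ldots,n$. Write $X^*=\max_{i\leq n}X_i/\mu_i$. In limit statements, all the data defining $X$ may depend on $n$.

\begin{proposition} \label{pr:gumbel}
Let $X$ be $R$-polyhedral, $t\in\real_0^n$ and $p_i=e^{-t_i}$. Then
\[
\dtv\big(\{i\leq n: X_i\geq t_i\mu_i\},\,\cB(p)\big)\leq Ce^{C|p|}\,R\max_{i\leq n}(1+t_i)^2e^{-t_i}.
\]
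In particular, if $R\ll n/\ln^2n$ as $n\to\infty$, then $\Pr[X^*<\ln n+x]\to e^{-e^{-x}}$ for every $x\in\real$.
\end{proposition}

\begin{remark}
For a uniform $N\times N$ doubly stochastic matrix, $n=N^2$, $R=2N-1$ and $\mu_i=1/N$. Hence, for fixed $x$,
\[
\Pr\Big[N\max_{i,j}X_{ij}<2\ln N+x\Big]=e^{-e^{-x}}+O(\ln^2N/N).
\]
More generally, consider a uniform nonnegative real $N\times N'$ matrix with arbitrary prescribed positive row and column sums. Then $\max_{i,j}X_{ij}/\E X_{ij}$ obeys the Gumbel law whenever $\min\{N,N'\}\gg\ln^2(NN')$.
\end{remark}

\begin{proof} See Section~\ref{sec:prelimproof}. \end{proof}

The leading term of the maximum withstands more constraints than its fluctuations do.

\begin{proposition} \label{pr:first}
Let $X$ be $R$-polyhedral. Then $\E X^*\geq c\min\{\ln n,\,n/R\}$. If $R\ll n/\ln n$ as $n\to\infty$, then $X^*/\ln n\to1$ in probability.
\end{proposition}

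\begin{proof} See Section~\ref{sec:prelimproof}. \end{proof}

\section{Main Results}
\label{sec:main}

By~\eqref{eq:g}, tail probabilities of $D$ are Poisson averages of tail probabilities of $L$. Such averages cannot be inverted stably in general. The following lemma shows that they can be inverted for log-concave sequences. We call a nonnegative sequence $(u_j)_{j\geq0}$ log-concave if $u_j^2\geq u_{j-1}u_{j+1}$ for $j\geq1$ and its support is a finite, possibly empty, initial segment. Its Poisson transform is $\tilde u(z)=\sum_ju_je^{-z}z^j/j!$.

\begin{lemma}[De-Poissonization] \label{lemma:depoi}
There is an absolute constant $C_0\geq4$ with the following property. Let $(u_j)$ be log-concave, let $s\geq1$ be an integer, and let $0\leq\delta\leq1/C_0$. Suppose that
\[
|\tilde u(z)-1|\leq\delta(1+z/s)^2
\]
for every $z\geq0$ at which the right-hand side is at most $1$. Then $|u_s-1|\leq C_0\delta$.
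\end{lemma}

\begin{proof} See Section~\ref{sec:depoiproof}. \end{proof}

Our first theorem holds for every network of Section~\ref{sec:model}. The demands and the populations enter it only through the utilizations.

\begin{theorem} \label{thm:queue}
Let $t_1,\ldots,t_n$ be positive integers, and set
\[
p_i=\rho_i^{t_i},\qquad \beta=R\max_i\,p_i\Big(1+t_i\frac{1-\rho_i}{\rho_i}\Big)^2 .
\]
Then
\[
\dtv\big(\{i: L_i\geq t_i\},\,\cB(p)\big)\leq Ce^{C|p|}\beta .
\]
The same holds when $i$ ranges over any subset of the queues.
\end{theorem}

\begin{remark}
The set $\cB(p)$ is distributed as the set of queues that reach their thresholds in an open network with the same utilizations. With equal thresholds, the theorem therefore compares the distribution functions of all upper order statistics, and not only of the maximum.
\end{remark}

\begin{proof}
We begin with a log-concavity property of $g$. After homogenization, $F$ is a product of linear forms with nonnegative coefficients, and hence a stable polynomial. Every partial derivative, of any order, of a homogeneous stable polynomial with nonnegative coefficients is either zero or log-concave on the positive orthant~\cite{Gur09,BH20}. Thus each nonzero $\partial^sF$ is log-concave there. By~\eqref{eq:g} and Pr\'ekopa's theorem, so is $\partial^sg$. Moreover, for $y\geq0$, $\partial^sg(y)=0$ if and only if $\partial^sF\equiv0$. Writing out $\partial_i^2\ln(\partial_i^{j-1}\partial^sg)\leq0$, and passing to the boundary of the orthant by continuity, we find that
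\begin{equation}
\big(\partial_i^j\partial^sg(y)\big)_{j\geq0}\ \text{ is log-concave for all $i$, $s$ and $y\geq0$.} \label{eq:lc}
\end{equation}
For $s=0$ and $y=0$, this sequence is $\Pr[L_i\geq j]$. It starts with $1,\rho_i$, so
\begin{equation}
\Pr[L_i\geq t_i]\leq p_i. \label{eq:one}
\end{equation}

Next, apply Section~\ref{sec:poly} to the polyhedron~\eqref{eq:lift}. For a queue $i$ and real $t$, the value $G(te_i)$ is the integral of
\[
Z^{-1}e^{-\sum_jx_j}\prod_r\Big(\kappa_r+\sum_j\theta_{jr}x_j\Big)_+^{m_r}
\]
over $\{x\geq te_i\}$. It is differentiable at $t=0$, with derivative $-\Pr[L_i=0]$. Therefore $h_i=1-\rho_i$. Define
\[
\epsilon_i:=\tau_i\Big(1+t_i\frac{1-\rho_i}{\rho_i}\Big)^2 .
\]

Fix a set $J$ of $k$ queues. For $I\subseteq J$ and $z\in\real_0^{J\setminus I}$, let $y_j=z_j/\rho_j$ for $j\in J\setminus I$ and $y_j=0$ otherwise, and put
\[
W_I(z):=e^{-|z|}\Big(\prod_{j\in I}\rho_j^{-t_j}\partial_j^{t_j}\Big)g(y).
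\]
By~\eqref{eq:g}, $W_\emptyset(z)=e^{h\cdot y}\Pr[D\geq y]$ and $W_J=\Pr[L_j\geq t_j,\ j\in J]/p_J$. Let $\delta=Ck^2\max_{j\in J}\epsilon_j$, with $C$ as in~\eqref{eq:joint}. We claim that
\begin{equation}
|W_I(z)-1|\leq C_0^{|I|}\,\delta\prod_{j\in J\setminus I}(1+z_j/t_j)^2 \label{eq:induction}
\end{equation}
whenever the right-hand side is at most $1$. For $I=\emptyset$, this follows from~\eqref{eq:joint} and
\[
1+h_jy_j\leq\Big(1+t_j\frac{1-\rho_j}{\rho_j}\Big)\Big(1+\frac{z_j}{t_j}\Big).
\]
Suppose that the claim holds for $I$. Take $i\in J\setminus I$ and fix the coordinates of $z$ other than $z_i$. By Taylor's formula in $y_i$, the function $z_i\mapsto W_I(z)$ is the Poisson transform of a sequence whose term of index $t_i$ is $W_{I\cup\{i\}}$. The sequence is log-concave by~\eqref{eq:lc}. Lemma~\ref{lemma:depoi} with $s=t_i$ now gives the claim for $I\cup\{i\}$.

Choose an absolute constant $K\geq2$ with $K^k\geq Ck^2C_0^k$ for all $k\geq1$. Then~\eqref{eq:one} and the case $I=J$ of~\eqref{eq:induction} verify the assumptions of Lemma~\ref{lemma:sets}, on any subset of the queues. Hence
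\begin{equation}
\dtv\big(\{i: L_i\geq t_i\},\,\cB(p)\big)\leq Ce^{C|p|}\sum_ip_i\epsilon_i. \label{eq:refined}
\end{equation}
The last sum is at most $\beta$ by~\eqref{eq:sumtau}.
\end{proof}

The theorem determines the law of the longest queue, both when lattice effects persist and in heavy traffic.

\begin{corollary} \label{cor:max}
Consider any sequence of networks.
\begin{itemize}
\item[(a)] Suppose that the largest utilization is bounded away from zero and is shared by $n_1\to\infty$ queues. If $R\ll n_1/\ln^2n_1$, then
\[
\sup_{t\in\{1,2,\ldots\}}\Big|\Pr[L_\vee<t]-\prod_{i=1}^n(1-\rho_i^t)\Big|\to0 .
\]
\item[(b)] Suppose that $n\to\infty$ and $\min_i\rho_i\to1$. If $R\ll n/\ln^2n$, then, for every $x\in\real$,
\[
\Pr\Big[\max_iL_i\ln(1/\rho_i)<\ln n+x\Big]\to e^{-e^{-x}} .
\]
\end{itemize}
\end{corollary}

\begin{proof}
By~\eqref{eq:sumtau} and~\eqref{eq:hmu}, at most $CR$ queues have utilization $1$.

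(a) The largest utilization $\rho$ eventually lies in $[\rho_0,1)$, for some fixed $\rho_0>0$. Fix $M>1$, and let $t_0$ be the least integer with $n_1\rho^{t_0}\leq M/\rho_0$. Eventually $t_0\geq3$ and $n_1\rho^{t_0}>M$. For $t\geq t_0$, put $v_i=(t-2)\ln(1/\rho_i)$. Then
\[
\rho_i^t\Big(1+t\frac{1-\rho_i}{\rho_i}\Big)^2\leq9(1+v_i)^2e^{-v_i},\qquad e^{-v_i}\leq\frac{M}{\rho_0^3n_1}.
\]
Thus $\beta=O(R\ln^2n_1/n_1)\to0$, uniformly in $t\geq t_0$. If $\sum_i\rho_i^t\leq M$, Theorem~\ref{thm:queue} applies directly. Otherwise, apply it to a subset of the queues with $M<|p|\leq M+1$. This shows that both terms in (a) are at most $e^{-M}+o(1)$. The second case includes $t=t_0$, and the same bound holds for $t<t_0$ by monotonicity. Now let $M\to\infty$.

(b) Discard the $o(n)$ queues with $\rho_i=1$ and take $t_i=\lceil(\ln n+x)/\ln(1/\rho_i)\rceil$. Then $np_i\to e^{-x}$ uniformly in $i$, and $\beta=O(R\ln^2n/n)$.
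\end{proof}

For delays, no assumption on the utilizations is needed. Let $D^*=\max_iD_i/\E D_i$. The next theorem also shows that the conditions on the number of classes are sharp.

\begin{theorem} \label{thm:delay}
Consider any sequence of networks with $n\to\infty$.
\begin{itemize}
\item[(a)] If $R\ll n/\ln^2n$, then $\Pr[D^*<\ln n+x]\to e^{-e^{-x}}$ for every $x\in\real$.
\item[(b)] If $R\ll n/\ln n$, then $D^*/\ln n\to1$ in probability.
\end{itemize}
Conversely, let $\alpha>0$. There is a sequence with $R\sim\alpha n/\ln^2n$ and equal utilizations tending to $1$ along which the probabilities in {\rm(a)} and in Corollary~\ref{cor:max}{\rm(b)} converge to $\exp(-e^{-x-\alpha/2})$. There is also a sequence with $R\sim\alpha n/\ln n$ along which the conclusion of {\rm(b)} fails.
\end{theorem}

\begin{remark}
The conclusion of Corollary~\ref{cor:max}(a) also fails along the first sequence. With the thresholds that correspond to $x=0$, we have $|p|\to1$ and $\beta\to\alpha$, while the distance in Theorem~\ref{thm:queue} is at least $\exp(-e^{-\alpha/2})-e^{-1}-o(1)$. This has order $\alpha$ for small $\alpha$, so the linear dependence on $\beta$ is optimal.
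\end{remark}

\begin{proof}
Parts (a) and (b) are Propositions~\ref{pr:gumbel} and~\ref{pr:first} for the polyhedron~\eqref{eq:lift}.

For the converse, let $\kappa=0$, and give each class $m$ customers and its own $k=n/R$ queues with unit demands. These blocks of queues are independent, and each is uniform on a discrete simplex, with utilization $\rho=m/(m+k-1)$. Let $U$ be uniform on the unit simplex in $\real_0^k$. As $m\to\infty$, the vectors $(D_i/\E D_i)$ and $(L_i\ln(1/\rho))$ of one block converge weakly to $kU$ and $(k-1)U$, respectively. By letting $m$ grow fast enough with $n$, we may work with these limits. For $0\leq v\leq1$,
\[
\Pr[U_1\geq v]=(1-v)^{k-1},\qquad \Pr[U_1\geq v,\,U_2\geq v]=(1-2v)_+^{k-1}\leq\Pr[U_1\geq v]^2 .
\]
Suppose that $\ln^2n/k\to\alpha$, and let $v$ be $(\ln n+x)/k$ or $(\ln n+x)/(k-1)$. Then $n\Pr[U_1\geq v]\to e^{-x-\alpha/2}$. Since $R\to\infty$, the Bonferroni inequalities give $R\,\Pr[U_\vee\geq v]\to e^{-x-\alpha/2}$. Independence of the blocks yields the first assertion.

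If instead $\ln n/k\to\alpha$, then $n\Pr[kU_1\geq a\ln n]\to0$ for every $a>(1-e^{-\alpha})/\alpha$. This range includes values $a<1$, which proves the second assertion.
\end{proof}

\section{Explicit Parameters}
\label{sec:explicit}

The utilizations can be measured, but computing them involves $Z$. In this section, we replace them by saddle-point values. The function
\[
\sum_r\kappa_r\lambda_r-\sum_i\ln\Big(1-\sum_r\theta_{ir}\lambda_r\Big)-\sum_r(m_r+1)\ln\lambda_r
\]
is strictly convex, and it tends to infinity at the boundary of its domain and at infinity. Its minimizer is therefore the unique positive solution of
\begin{equation}
m_r+1=\lambda_r\Big(\kappa_r+\sum_{i=1}^n\frac{\theta_{ir}}{1-\hat\rho_i}\Big),\quad r=1,\ldots,R,\qquad \hat\rho_i:=\sum_r\theta_{ir}\lambda_r<1. \label{eq:saddle}
\end{equation}
Apart from the added unit, these are Whitt's fixed-population-mean equations~\cite{Whi84}. They also define the maximum-entropy approximation~\cite{BH10} for the polyhedron~\eqref{eq:lift}.

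\begin{theorem} \label{thm:explicit}
Define $\hat p$ and $\hat\beta$ as in Theorem~\ref{thm:queue}, with $\hat\rho$ in place of $\rho$. Then, on any subset of the queues,
\[
\dtv\big(\{i: L_i\geq t_i\},\,\cB(\hat p)\big)\leq Ce^{C(|\hat p|+R)}\,\hat\beta^{1/2}.
\]
Consequently, Corollary~\ref{cor:max} holds with $\hat\rho$ in place of $\rho$ throughout, provided that $R\ll\ln n_1$ in {\rm(a)} and $R\ll\ln n$ in {\rm(b)}.
\end{theorem}

\begin{remark}
For the homogeneous hub-and-spoke network, \eqref{eq:saddle} reads $m+1=\kappa\hat\rho+n\hat\rho/(1-\hat\rho)$. In the limit, this becomes the quadratic equation for $1/\hat\rho$ in~\cite[Theorem~1]{JM25}. We obtain $\Pr[L_\vee<t]=(1-\hat\rho^t)^n+o(1)$, uniformly in $t$, whenever $n\to\infty$ and $\hat\rho$ is bounded away from zero. This includes the critical case $\kappa/m\to1$ with $m\gg n$.
\end{remark}

\begin{remark}
The exponential dependence on $R$ is necessary. Take $\kappa=0$ and $n=R+1$. Let class $r$ have $m$ customers, demand $1$ at queue $r$ and demand $1/R$ at queue $n$. As $m\to\infty$, we have $1-\hat\rho_i\sim(1+1/R)/m$ for all $i$. With $t_i=\lceil Rm/2\rceil$, it follows that $\hat p_i\to e^{-(R+1)/2}$, so $|\hat p|$ and $\hat\beta$ are exponentially small in $R$. On the other hand, the density of $D_n$ at $x$ is proportional to $(\int_{x/R}^\infty v^me^{-v}\drm v)^R$. Hence $D_n/(Rm)$ and $L_n/(Rm)$ become uniform on $[0,1]$, and $\Pr[L_n\geq t_n]\to1/2$.
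\end{remark}

\begin{proof}
Let $A$ and $b$ describe the constraints in~\eqref{eq:lift}. Let $Y$ have independent exponential coordinates with rate vector $\hat h$, where the rate is $1-\hat\rho_i$ for $x_i$ and $\lambda_r$ for $z_{rj}$. On the affine space of the constraints, $\hat h\cdot(x,z)-\sum_ix_i$ is constant. Therefore $G(y)=e^{-\hat h\cdot y}f(b-Ay)/f(b)$, where $f$ is the log-concave density of $AY$. Equation~\eqref{eq:saddle} says that $\E AY=b$. A log-concave density on $\real^R$ is at most $e^R$ times its value at the mean~\cite{Fra97}, so
\begin{equation}
G(y)\leq e^{R-\hat h\cdot y}\qquad\text{for all }y. \label{eq:fradelizi}
\end{equation}

Set $\delta_i=R\sqrt{\tau_i}\,(1+t_i(1-\hat\rho_i)/\hat\rho_i)$. Call queue $i$ \emph{regular} if $\delta_i$ is below a sufficiently small absolute constant. By~\eqref{eq:Delta} and~\eqref{eq:fradelizi} at $y=\pm te_i$,
\[
|h_i-\hat h_i|\,t\leq R+\Delta(te_i)+\Delta(-te_i),\qquad t>0 .
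\]
For regular $i$, we have $h_i>0$ by~\eqref{eq:hmu}, and we take $t=c/(h_i\sqrt{\tau_i})$. By~\eqref{eq:second}, the right-hand side is then at most $R+1$. It follows that $|\rho_i-\hat\rho_i|\leq CR\sqrt{\tau_i}\,(1-\hat\rho_i)$. In turn, $|p_i/\hat p_i-1|\leq C\delta_i$ and $\epsilon_i\leq C\delta_i$. By~\eqref{eq:refined}, the distance in the theorem, restricted to the regular queues, is at most $Ce^{C|\hat p|}\sum_i\hat p_i\delta_i$.

For any queue $i$, the sequence $u_j=\Pr[L_i\geq j]/\hat\rho_i^{\,j}$ is log-concave, and $u_0=1$. By~\eqref{eq:g} and~\eqref{eq:fradelizi}, $\tilde u\leq e^R$. If $u_{t_i}>1$, then $u_j\geq\sqrt{u_{t_i}}$ for $t_i/2\leq j\leq t_i$. A Poisson variable with mean $t_i$ falls in this range with probability at least $c$. Hence $\Pr[L_i\geq t_i]\leq Ce^{2R}\hat p_i$. By the union bound, the irregular queues add at most $Ce^{2R}\sum_i\hat p_i\delta_i$ to the distance.

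Finally, the Cauchy--Schwarz inequality and~\eqref{eq:sumtau} give $\sum_i\hat p_i\delta_i\leq R(|\hat p|\hat\beta)^{1/2}$, which proves the bound. The proof of Corollary~\ref{cor:max} now applies with this bound in place of Theorem~\ref{thm:queue}.
\end{proof}

\section{Concluding Remarks}
\label{sec:cr}

The validity of the open approximation for extremes can be guaranteed by counting conservation laws. For equally loaded queues whose utilization is bounded away from zero, the true utilization determines the limiting law of the longest queue as long as $R\ll n/\ln^2n$. For normalized delays this holds under arbitrary loads, and the leading term persists as long as $R\ll n/\ln n$. Saddle-point parameters are less robust: without structural assumptions, our guarantee for them covers $R\ll\ln n$.

Some questions remain. We proved the first-order law in the range between $n/\ln^2n$ and $n/\ln n$ for delays and polyhedra, but not for queue lengths. We do not claim that Theorem~\ref{thm:queue} has the best dependence on the utilizations as they tend to zero. The representation~\eqref{eq:lift} also relies on fixed service rates, so multi-server and other load-dependent queues are not covered.

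\section{Proofs}
\label{sec:proofs}

\subsection{Preliminary Results} \label{sec:prelimproof}

Here we prove the statements of Section~\ref{sec:poly}. We use two standard bounds for a nonnegative log-concave variable:
\begin{equation}
\Pr[X_i\geq s\mu_i]\geq e^{-s}\quad(0\leq s\leq1),\qquad \Pr[X_i\geq s\mu_i]\leq e^{1-s}\quad(s\geq0). \label{eq:ifr}
\end{equation}
They are clear if $X_i$ is constant. Otherwise, $S(s)=\Pr[X_i\geq s\mu_i]$ is continuous and log-concave. Jensen's inequality gives $\ln S(1)\geq\E\ln S(X_i/\mu_i)=-1$, and the first bound follows by concavity. If $S(s)=e^{-v}$ with $s>0$, then $1\geq\int_0^se^{-vz/s}\drm z\geq s/(1+v)$, which is the second bound.

\begin{proof}[Proof of Lemma~\ref{lemma:transport}]
Throughout, $j$ ranges over the indices other than $i$. Let $B$ be the matrix with columns $a_j$, which has full row rank. Let $\Omega$ be the set of strictly positive $x\in P$ for which
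\begin{equation}
\sum_j\gamma_jx_ja_j=-ta_i \label{eq:compensate}
\end{equation}
has a solution with $\gamma_\vee<\eta$. This set is relatively open and contains $\{Q<\infty\}$.

Let $\chi(v)=-\ln(1-v^2/\eta^2)$. For $x\in\Omega$, let $\gamma(x)$ be the unique minimizer of $\sum_j\chi(\gamma_j)$ subject to~\eqref{eq:compensate}. We have $\chi(v)\geq v^2/\eta^2$ for $|v|<\eta$, and $\chi(v)\leq\frac43v^2/\eta^2$ for $|v|\leq\eta/2$. Hence
\begin{equation}
\|\gamma(x)\|^2\leq\tfrac43Q(x). \label{eq:gammaQ}
\end{equation}
The inverse $\psi:\real\to(-\eta,\eta)$ of $\chi'$ is smooth and odd, has a positive derivative, and is concave on $[0,\infty)$. In particular, $|v\psi'(v)|\leq|\psi(v)|$. By the Lagrange conditions, $\gamma_j=\psi(x_jy_j)$, where $y=B^\top\xi$ for some $\xi\in\real^R$. The derivative of the left-hand side of~\eqref{eq:compensate} with respect to $\xi$ is $\sum_jx_j^2\psi'(x_jy_j)a_ja_j^\top$, which is positive definite. By the implicit function theorem, $y$ and $\gamma$ are smooth functions of $x$. Define
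\[
\Phi_\pm(x)_i=x_i\pm t,\qquad \Phi_\pm(x)_j=x_j(1\pm\gamma_j(x)).
\]
Both maps take values in $\{Ax=b\}$, by~\eqref{eq:compensate}.

We first show that they are injective. The function $(s,v)\mapsto s(1+\psi(sv))$ on $(0,\infty)\times\real$ is strictly increasing in $v$. It is also strictly increasing in $s$, because its derivative in $s$ is at least $1-2\eta$. Suppose that $\Phi_+(x)=\Phi_+(x')$, and let $y,y'$ be the corresponding vectors. Then $(x_j-x_j')(y_j-y_j')\leq0$ for every $j$, with equality only if $x_j=x_j'$. Since $x_i=x_i'$, the vector $(x_j-x_j')_j$ lies in $\ker B$, whereas $y-y'$ lies in the row space of $B$. The products therefore sum to zero, and $x=x'$. Replacing $y$ by $-y$ gives the same conclusion for $\Phi_-$.

The maps translate $x_i$, so their Euclidean Jacobians equal those of their restrictions to the slices $\{x_i=s\}$. The tangent space of a slice is $\ker B$. The displacement $v_j=x_j\psi(x_jy_j)$ satisfies
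\[
\drm v=\Gamma\,\drm x+V\,\drm y,
\]
where $\Gamma$ and $V$ are diagonal, with
\[
\Gamma_{jj}=\psi(x_jy_j)+x_jy_j\psi'(x_jy_j),\qquad V_{jj}=x_j^2\psi'(x_jy_j)>0 .
\]
Since $Bv$ is constant, $\drm v\in\ker B$. In the inner product $\langle\zeta,\zeta'\rangle=\zeta^\top V^{-1}\zeta'$, the vector $V\drm y$ is orthogonal to $\ker B$, and $\Gamma$ is self-adjoint. Thus the derivative of $v$ along the slice is the compression of $\Gamma$ to $\ker B$. Because $|\Gamma_{jj}|\leq2|\gamma_j|$, its eigenvalues $s_k$ are real and satisfy
\[
|s_k|\leq2\eta\leq\tfrac12,\qquad \sum_ks_k^2\leq\operatorname{tr}\Gamma^2\leq4\|\gamma\|^2 .
\]
We have $J_\pm=e^{-w\cdot(\Phi_\pm(x)-x)}\prod_k(1\pm s_k)$ and $\Phi_+(x)+\Phi_-(x)=2x$. The exponential factors cancel in the product, and~\eqref{eq:gammaQ} gives
\[
J_+J_-=\prod_k(1-s_k^2)\geq\exp\Big(-\frac43\sum_ks_k^2\Big)\geq e^{-8Q}. \qedhere
\]
\end{proof}

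\begin{proof}[Proof of Proposition~\ref{pr:tail}]
Integrating $G(te_i)\leq e^{-h_it}$ over $t\geq0$ gives $h_i\mu_i\leq1$. If $a_i$ is not in the span of the other columns, then $\tau_i=1$, and the rest of~\eqref{eq:hmu} and~\eqref{eq:second} is trivial. We may therefore assume that it is in that span, and that $t>0$.

Let $\varphi(s)$, $s\in\real$, be the density of $x_i$ under the restriction of $\sigma$ to $\{x_j\geq0,\ j\neq i\}$, obtained by integrating over slices. It is log-concave, it equals the density of $X_i$ on $[0,\infty)$, and $G(se_i)=\int_s^\infty\varphi$. For $s$ in the interior of the support of $X_i$, define
\[
\omega(s,t):=1-\frac{\sqrt{\varphi(s+t)\varphi(s-t)}}{\varphi(s)}\in[0,1].
\]

Apply Lemma~\ref{lemma:transport} with $\eta=1/4$, and set $J_\pm=0$ outside $\Omega$. A change of variables on the slice $\{x_i=s\}$ gives $\varphi(s\pm t)\geq\varphi(s)\,\E[J_\pm\mid X_i=s]$. By the Cauchy--Schwarz inequality,
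\[
\omega(s,t)\leq\E\big[1-e^{-4Q(X)}\mid X_i=s\big].
\]
The least-norm solution of~\eqref{eq:compensate} has squared norm $t^2q$, where, by the Sherman--Morrison formula,
\[
q=a_i^\top\Big(\sum_{j\neq i}x_j^2a_ja_j^\top\Big)^{-1}a_i=\frac{\ell_i(x)}{x_i^2(1-\ell_i(x))}.
\]
If $t^2q\leq1/64$, this solution is admissible in the definition of $Q$. Hence $1-e^{-4Q}\leq\min\{1,64t^2q\}$ in all cases. For $a\geq0$ and $0\leq\ell<1$, we have $\min\{1,a\ell/(1-\ell)\}\leq(1+a)\ell$. Therefore
\begin{equation}
\omega(s,t)\leq(1+64t^2/s^2)\,\E[\ell_i(X)\mid X_i=s]. \label{eq:omega}
\end{equation}

This bound is poor for small $s$. To avoid such values, we show that
\begin{equation}
\omega(s,t)\leq\omega(s',t+s')\qquad\text{for }s\leq s'. \label{eq:shift}
\end{equation}
Subtract a supporting line at $v=0$ from $v\mapsto\ln\varphi(s+v)$, and call the result $f$. This does not change second differences. The function $f$ is concave and has maximum $f(0)=0$. Hence it is monotone on each half-line and subadditive on $[0,\infty)$. With $v=s'-s\in[0,s']$,
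\begin{align*}
f(v+t+s')+f(v-t-s')-2f(v)&\leq f(t+2v)+f(-t)-2f(v)\\
&\leq f(t)+f(-t),
\end{align*}
which is~\eqref{eq:shift}.

Use~\eqref{eq:shift} with $s'=s$ when $s\geq\mu_i$, and average it over $s'\geq\mu_i$ when $s<\mu_i$. Together with~\eqref{eq:omega} and $\Pr[X_i\geq\mu_i]\geq1/e$, this gives
\[
\E\,\omega(X_i,t)\leq\E[\omega(X_i,t+X_i)\mid X_i\geq\mu_i]\leq65e\,\tau_i(1+t/\mu_i)^2 .
\]
Another application of the Cauchy--Schwarz inequality yields
\[
\sqrt{G(te_i)G(-te_i)}\geq\int_0^\infty\sqrt{\varphi(s+t)\varphi(s-t)}\,\drm s\geq1-\E\,\omega(X_i,t).
\]
Consequently, with $C_1=130e$,
\begin{equation}
1-e^{-\Delta(te_i)-\Delta(-te_i)}\leq C_1\tau_i(1+t/\mu_i)^2. \label{eq:secondmu}
\end{equation}

Now let $a=1-h_i\mu_i\in[0,1]$. Since $\Delta\geq0$, \eqref{eq:secondmu} gives
\begin{align*}
1=\int_0^\infty G(z\mu_ie_i)\,\drm z&\geq\int_0^\infty e^{-z}(1+az)\big(1-C_1\tau_i(1+z)^2\big)\,\drm z\\
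&\geq1+a-16C_1\tau_i .
\end{align*}
This proves~\eqref{eq:hmu}. If $\tau_i\leq1/(32C_1)$, then $1/\mu_i\leq2h_i$, and~\eqref{eq:second} follows from~\eqref{eq:secondmu}. Otherwise~\eqref{eq:second} is trivial for $C\geq32C_1$. Finally, convexity gives $\Delta(y)\leq\max_{i\in J}\Delta(ky_ie_i)$, so~\eqref{eq:joint} follows from~\eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:sets}]
Increasing the $\epsilon_i$ preserves the assumptions, so we may take them positive. Label the indices so that $\epsilon_1\leq\cdots\leq\epsilon_n$. For $I\subseteq\{1,\ldots,i-1\}$, let
\[
\nu_i(I)=\Pr\big[\cE\cap\{1,\ldots,i\}=I\cup\{i\}\big],
\]
and define $\nu_i'$ in the same way for $\cB(p)$. Revealing the index $i$ increases the $\ell_1$ distance between the laws of the two restricted sets by at most $2|\nu_i-\nu_i'|$. Hence
\begin{equation}
\dtv(\cE,\cB(p))\leq\sum_i|\nu_i-\nu_i'|. \label{eq:chain}
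\end{equation}

If $K\epsilon_i>1$, then $|\nu_i-\nu_i'|\leq(K+1)p_i\leq3K^2p_i\epsilon_i$. Otherwise, choose $k\geq0$ with $K^{k+1}\epsilon_i\leq1<K^{k+2}\epsilon_i$. For $J\subseteq\{1,\ldots,i-1\}$, put $q_J=\Pr[J\cup\{i\}\subseteq\cE]$. When $|I|<k$, the Bonferroni inequalities give
\[
\Big|\nu_i(I)-\sum_{J\supseteq I,\ |J|<k}(-1)^{|J\setminus I|}q_J\Big|\leq\sum_{J\supseteq I,\ |J|=k}q_J .
\]
Also, $\sum_{|I|\geq k}\nu_i(I)\leq\sum_{|J|=k}q_J$. The same relations hold for $\nu_i'$, with $p_ip_J$ in place of $q_J$. Summing over $I$, we obtain
\[
|\nu_i-\nu_i'|\leq\sum_{|J|<k}2^{|J|}|q_J-p_ip_J|+2^k\sum_{|J|=k}(q_J+p_ip_J).
\]
Because of the ordering, $\delta_{J\cup\{i\}}=K^{|J|+1}\epsilon_i\leq1$ for all the sets in these sums. Using $\sum_{|J|=j}p_J\leq|p|^j/j!$, and then $1<K^{k+2}\epsilon_i$, we get
\[
|\nu_i-\nu_i'|\leq Kp_i\epsilon_i\sum_{j<k}\frac{(2K|p|)^j}{j!}+3p_i\frac{(2|p|)^k}{k!}\leq3K^2e^{2K|p|}p_i\epsilon_i .
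\]
Substitution in~\eqref{eq:chain} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gumbel}]
Let $\cE=\{i\leq n: X_i\geq t_i\mu_i\}$ and $\epsilon_i=\tau_i(1+t_i)^2$. By~\eqref{eq:ifr}, $\Pr[i\in\cE]\leq ep_i$. For a set $J$ of $k$ indices, \eqref{eq:hmu} and~\eqref{eq:joint} give
\[
1-Ck^2\max_{i\in J}\epsilon_i\leq\frac{\Pr[J\subseteq\cE]}{p_J}\leq\exp\Big(Ck\max_{i\in J}\epsilon_i\Big).
\]
Thus Lemma~\ref{lemma:sets} applies with an absolute constant $K$, and the bound follows from~\eqref{eq:sumtau}. For the limit, take $t_i=\ln n+x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:first}]
We show that a configuration with no large coordinate can be changed, in about $n$ different ways, into a configuration with exactly one. This forces configurations of the first kind to be rare.

We need the following deterministic fact, a version of the reweighting of leverage scores in~\cite{CLM15}. Let $b_1,\ldots,b_d\in\real^R$ and $0<\vartheta\leq1/2$. Then all but at most $R/\vartheta$ indices $i$ admit a representation
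\begin{equation}
b_i=\sum_{j\neq i}\alpha_jb_j,\qquad \alpha_\vee\leq2\vartheta,\qquad\|\alpha\|^2\leq4\vartheta. \label{eq:spread}
\end{equation}
To prove it, fix $\delta>0$, put $H=\delta I+\sum_je^{v_j}b_jb_j^\top$, and minimize $\ln\det H-\vartheta\sum_jv_j$ over $v\leq0$. A minimizer exists because $\det H\geq\delta^R$. At the minimizer, $e^{v_j}b_j^\top H^{-1}b_j\leq\vartheta$ for every $j$, with equality if $v_j<0$. These numbers sum to at most $R$, so at most $R/\vartheta$ indices have $v_j<0$. If $v_i=0$, set $\alpha_j=e^{v_j}b_j^\top H^{-1}b_i$ for all $j$. The Cauchy--Schwarz inequality gives $|\alpha_j|\leq\vartheta$, and
\[
\|\alpha\|^2\leq b_i^\top H^{-1}b_i\leq\vartheta,\qquad \Big\|b_i-\sum_j\alpha_jb_j\Big\|^2=\|\delta H^{-1}b_i\|^2\leq\delta\vartheta .
\]
Let $\delta\to0$ along a subsequence on which the exceptional set is fixed and the coefficients converge. Moving $\alpha_ib_i$ to the left and dividing by $1-\alpha_i\geq1/2$ gives~\eqref{eq:spread}.

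Now let $K\geq1$, $t\geq1$ and $0<\eta\leq1/4$ satisfy $4K^2tR\leq\eta n$. Put $Q_0=4K^3t^2R/n$ and $S=\{x\in P: x_j<t\mu_j/(1+\eta),\ j\leq n\}$. We claim that
\begin{equation}
\Pr[X\in S]\leq\frac3K+\frac Kn\,e^{t+8Q_0}. \label{eq:lower}
\end{equation}
For each $i\leq n$ to which Lemma~\ref{lemma:transport} applies, let $Q^i$, $\Phi^i_\pm$ and $J^i_\pm$ correspond to the shift $t\mu_i$, with $J^i_\pm=0$ outside the domain of the maps. Let
\[
S_i=\{x: Q^i(x)\leq Q_0,\ J_-^i(x)\leq Ke^t\}.
\]
For the other indices $i\leq n$, let $S_i=\emptyset$.

Apply~\eqref{eq:spread} with $b_j=X_ja_j$ and $\vartheta=KR/n\leq1/2$. At most $n/K$ indices are exceptional. If $i$ is not exceptional and $X_i\geq\mu_i/K$, then $\gamma=-(t\mu_i/X_i)\alpha$ satisfies $\gamma_\vee\leq\eta/2$ and shows that $Q^i(X)\leq Q_0$. By~\eqref{eq:ifr}, $\Pr[X_i<\mu_i/K]\leq1/K$. Moreover, the injectivity of $\Phi_-^i$ and~\eqref{eq:hmu} give
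\[
\E J_-^i(X)\leq G(-t\mu_ie_i)\leq e^{th_i\mu_i}\leq e^t,
\]
so $\Pr[J^i_-(X)>Ke^t]\leq1/K$. Altogether, $\sum_{i\leq n}\Pr[X\notin S_i]\leq3n/K$.

On $S_i$, Lemma~\ref{lemma:transport} gives $J^i_+\geq K^{-1}e^{-t-8Q_0}$. At a point of $\Phi_+^i(S\cap S_i)$, the only index $j\leq n$ with $x_j\geq t\mu_j$ is $i$. These images are therefore disjoint subsets of $P$, and
\[
1\geq\sum_{i\leq n}\sigma\big(\Phi_+^i(S\cap S_i)\big)\geq K^{-1}e^{-t-8Q_0}\Big(n\Pr[X\in S]-\frac{3n}K\Big).
\]
This proves~\eqref{eq:lower}.

If $R\ll n/\ln n$, take $t=(1-\eta)\ln n$, so that $Q_0=o(\ln n)$. Letting $n\to\infty$ and then $K\to\infty$ in~\eqref{eq:lower} gives $\Pr[X^*<\frac{1-\eta}{1+\eta}\ln n]\to0$. On the other hand, $\Pr[X^*\geq(1+\eta)\ln n]\leq en^{-\eta}$ by~\eqref{eq:ifr}. As $\eta$ is arbitrary, $X^*/\ln n\to1$ in probability.

For general $R$, take $K=12$, $\eta=1/4$ and $t=c\min\{\ln n,n/R\}$, with $c$ small. If $t<1$, we use $\E X^*\geq1$. If $t\geq1$, then $\ln n\geq1/c$, $4K^2tR\leq\eta n$ and $8Q_0\leq t$. The right-hand side of~\eqref{eq:lower} is then at most $1/4+12n^{2c-1}\leq1/2$, and hence $\E X^*\geq2t/5$.
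\end{proof}

\subsection{Proof of Lemma~\ref{lemma:depoi}} \label{sec:depoiproof}

\begin{proof}
Taking $z=0$ gives $|u_0-1|\leq\delta$. Put $\delta_j=\delta(1+3j/s)^2$. We first show that
\begin{equation}
u_j\geq1-3\delta_j\qquad\text{for all }j\geq0. \label{eq:ulower}
\end{equation}
This is clear if $\delta_j>1$ or $u_j\geq u_0$. Otherwise $j\geq1$, and log-concavity gives $u_l\geq u_j$ for $l\leq j$ and $u_l\leq u_j$ for $l\geq j$. Hence, with $a=(3/e^2)^j<1/2$,
\[
0\geq\sum_l(u_l-u_j)(3^l-3^j)\,e^{-3j}\frac{j^l}{l!}=\tilde u(3j)-a\,\tilde u(j)-(1-a)u_j .
\]
The assumption applies at $z=j$ and $z=3j$. It yields $u_j\geq1-\delta_j(1+a)/(1-a)$, which implies~\eqref{eq:ulower}. In particular, $u_s\geq1-48\delta$.

For the upper bound, let $\Pi$ be Poisson with mean $s$. By~\eqref{eq:ulower},
\[
\E(u_\Pi-1)_+=\tilde u(s)-1+\E(1-u_\Pi)_+\leq4\delta+3\delta\,\E(1+3\Pi/s)^2\leq79\delta .
\]
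If $u_s\leq u_0$, there is nothing left to prove. Otherwise, log-concavity gives $u_j\geq\sqrt{u_0u_s}$ for $s/2\leq j\leq s$. The probability $\Pr[s/2\leq\Pi\leq s]$ is positive for each $s$ and tends to $1/2$, so it exceeds an absolute constant $c$. Therefore $\sqrt{u_0u_s}\leq1+79\delta/c$. Since $u_0\geq1-\delta$ and $\delta\leq1/4$, it follows that $u_s\leq1+C\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADW13} J.~Anselmi, B.~D'Auria and N.~Walton. Closed queueing networks under congestion: nonbottleneck independence and bottleneck convergence. \emph{Math. Oper. Res.}, 38:469--491, 2013.

\bibitem{BKP22} A.~Baci, Z.~Kabluchko, J.~Prochno, M.~Sonnleitner and C.~Th\"ale. Limit theorems for random points in a simplex. arXiv:2005.04911, 2020.

\bibitem{BBN03} K.~Ball, F.~Barthe and A.~Naor. Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.}, 119:41--63, 2003.

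\bibitem{BH10} A.~Barvinok and J.~A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. \emph{Adv. Appl. Math.}, 45:252--289, 2010.

\bibitem{BCMP} F.~Baskett, K.~M. Chandy, R.~R. Muntz and F.~G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. \emph{J. ACM}, 22:248--260, 1975.

\bibitem{BH20} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Ann. of Math.}, 192:821--891, 2020.

\bibitem{CDS10} S.~Chatterjee, P.~Diaconis and A.~Sly. Properties of uniform doubly stochastic matrices. arXiv:1010.6136, 2010.

\bibitem{CLM15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Proc. Innovations in Theoretical Computer Science}, 2015.

\bibitem{Dik67} I.~I. Dikin. Iterative solution of problems of linear and quadratic programming. \emph{Soviet Math. Dokl.}, 8:674--675, 1967.

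\bibitem{FL96} G.~Fayolle and J.-M. Lasgouttes. Asymptotics and scalings for large product-form networks via the central limit theorem. \emph{Markov Process. Related Fields}, 2:317--348, 1996.

\bibitem{Fra97} M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.}, 69:515--522, 1997.

\bibitem{GV25} F.~Gamboa and M.~Venker. Limit theorems under several linear constraints. arXiv:2503.13361, 2025.

\bibitem{Gur09} L.~Gurvits. On multivariate Newton-like inequalities. In \emph{Advances in Combinatorial Mathematics}. Springer, 2009.

\bibitem{Jan12} S.~Janson. Simply generated trees, conditioned Galton--Watson trees, random allocations and condensation. \emph{Probab. Surv.}, 9:103--252, 2012.

\bibitem{JM25} P.~Jelenkovi\'c and P.~Mom\v cilovi\'c. Extreme values in closed networks. arXiv:2512.07003, 2025.

\bibitem{MY96} V.~A. Malyshev and A.~V. Yakovlev. Condensation in large closed Jackson networks. \emph{Ann. Appl. Probab.}, 6:92--115, 1996.

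\bibitem{MMi82} J.~McKenna and D.~Mitra. Integral representations and asymptotic expansions for closed Markovian queueing networks: normal usage. \emph{Bell Syst. Tech. J.}, 61:661--683, 1982.

\bibitem{MLH17} L.~Mohapatra, T.~J. Lagny, D.~Harbage, P.~R. Jelenkovi\'c and J.~Kondev. The limiting-pool mechanism fails to control the size of multiple organelles. \emph{Cell Systems}, 4:559--567, 2017.

\bibitem{Pit79} B.~Pittel. Closed exponential networks of queues with saturation: the Jackson-type stationary distribution and its asymptotic analysis. \emph{Math. Oper. Res.}, 4:357--378, 1979.

\bibitem{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{Ric07} T.~Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. \emph{Comm. Math. Phys.}, 274:81--122, 2007.

\bibitem{Whi84} W.~Whitt. Open and closed models for networks of queues. \emph{AT\&T Bell Lab. Tech. J.}, 63:1911--1979, 1984.

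\end{thebibliography}

\end{document}
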